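\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\one}[1]{\mathbf{1}^{#1}}
\newcommand{\Mnat}{M$^{\natural}$}

\begin{document}

\title{Approximate Convexity of Sums and Scalings\\ of M-convex Functions on Jump Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jump \Mnat-convexity survives aggregation, convolution and network transformation, but it is destroyed by addition and by scaling the variables by two. These two operations lead to the matroid parity problem. We show that both retain convexity up to a nearly logarithmic defect. Given a convex combination of even vectors and a fixed number of linear forms, some integer vector has at most the average function value, reproduces the linear forms up to a constant, and has only $O(\log R\log\log R)$ odd components, where $R$ is the diameter. The proof starts from a new exchange theorem, which supplies a substitute for alternating paths for every jump M-convex function. We also obtain a randomized rounding theorem with exponential concentration, and a deterministic polynomial-time approximation scheme for weighted matroid parity with any fixed number of budgets, in an arbitrary matroid given by an independence oracle.
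\end{abstract}

\section{Introduction}

Jump systems \cite{BC95} are a common framework for matroids and for degree sequences of graphs. The associated convex functions are the jump M-convex functions \cite{Mur06} and, more generally, the jump \Mnat-convex functions of Murota \cite{Mur21}. Building on Kobayashi, Murota and Tanaka \cite{KMT07}, Murota showed that the latter class is closed under many operations. He also pointed out two exceptions: the sum $f_1+f_2$ and the scaling $f(\alpha x)$.

The exceptions matter, because the intersection theory of ordinary M-convex functions is a theory of the sum. No equally efficient exact theory is possible on jump systems. Minimization of $f_1+f_2$, or of $f(2x)$, contains the matroid parity problem, which needs exponentially many oracle calls \cite{JK82,Lov81}. The question is therefore how much convexity these functions retain.

Our main result (Theorem~\ref{THmain}) answers this in the manner of the Shapley--Folkman theorem \cite{Sta69}. Let $f$ be jump \Mnat-convex, let $p=\sum_j\alpha_jx^j$ be a convex combination of even vectors in a box of $\ell_1$-diameter $R$, and let $C$ be a matrix with $m$ rows and entries in $[-1,1]$. Then some integer vector $z$ satisfies
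\[
f(z)\le\sum_j\alpha_jf(x^j),\qquad \|C(z-p)\|_\infty=O_m(1),
\]
and has $O_m(\log R\log\log R)$ odd components. A corresponding statement holds for $f_1+f_2$ (Theorem~\ref{THsum}). In particular, in any matroid with $n$ pairs, the image under $C$ of the solutions of the parity problem is $O_m(\log n\log\log n)$-dense in its convex hull. The analogous statement for scaling by three is false.

For matchings in graphs, results of this kind are proved by cutting alternating paths. They underlie the approximation schemes for budgeted matching and matroid intersection of Berger et al.\ \cite{BBGS11}, Grandoni et al.\ \cite{GRSZ14}, and Chekuri, Vondr\'ak and Zenklusen \cite{CVZ11}; see \cite{Fair26} for recent related work. A general jump system has no graph in which to cut. We show that suitable paths exist nevertheless (Theorem~\ref{THpath}), and that the difference of any two points is a nonnegative combination of short ones (Theorem~\ref{THdecomp}). This gives a rounding theorem (Theorem~\ref{THround}) and an approximation scheme for matroid parity with a fixed number of budgets (Theorem~\ref{THptas}). For oracle matroids, such a scheme appears to be new even with one budget.

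The closest earlier work concerns matroid parity without budgets. Lee, Sviridenko and Vondr\'ak \cite{LSV13} gave an approximation scheme for unit weights, and Soto \cite{Sot14} treated weights in strongly base orderable matroids. Hajiaghayi and Mittal \cite{HM26} recently settled the weighted case for all matroids. They derive from \cite{KMT07} a random interpolation between two solutions of different sizes, with prescribed marginals. For budgets we need concentration as well as marginals, and we obtain it by bounding the size of every exchange. In another direction, Liu \cite{Liu26}, extending Lassota and Ligthart \cite{LL25}, proved Jensen's inequality for jump M-convex functions when the barycenter $p$ is itself an integer vector in the parity class of the $x^j$. Our theorem allows an arbitrary barycenter.

Section~\ref{SCdef} fixes the notation and the known facts that we use. Section~\ref{SCpath} constructs the paths, Section~\ref{SCconvex} proves the rounding theorem and the main theorem, and Section~\ref{SCappl} contains the applications.

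\section{Definitions}
\label{SCdef}

Let $N$ be a finite set. We write $\one{i}$ for a unit vector, $\one{I}$ for the characteristic vector of $I\subseteq N$, and $w(I)=\sum_{i\in I}w_i$. The norm $\|\cdot\|$ and all diameters refer to $\ell_1$. The smallest integer box containing $x,y\in\ZZ^N$ is denoted by $[x,y]$. For an integer $r$, let $\pi(r)\in\{0,1\}$ be its parity. Put
\[
\odd(x)=\{i\in N\mid \pi(x_i)=1\},
\]
and call $x$ \emph{even} if $\odd(x)=\emptyset$. An \emph{$(x,y)$-increment} is a vector $s=\pm\one{i}$ with $x+s\in[x,y]$.

Let $f:\ZZ^N\to\RR\cup\{+\infty\}$ have nonempty effective domain $\dom f$. It is \emph{jump M-convex} if, for all $x,y\in\dom f$ and every $(x,y)$-increment $s$, some $(x+s,y)$-increment $t$ satisfies
\begin{equation}\label{exc}
f(x)+f(y)\ge f(x+s+t)+f(y-s-t).
\end{equation}
It is \emph{jump \Mnat-convex} if the same holds with $t=0$ also permitted. The two notions agree when the component sum has constant parity on $\dom f$.

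The \emph{convolution} of $f_1$ and $f_2$ is $(f_1\Box f_2)(z)=\inf_x\{f_1(x)+f_2(z-x)\}$. \emph{Splitting} substitutes a sum of new variables for a variable. \emph{Aggregation} replaces a group of variables by their sum and minimizes over all values with that sum. We use the following results.

\begin{theorem}[{\cite[Theorem 3.2 and Section 4]{Mur21}}]\label{THknown}
\leavevmode

\noindent{\rm(1)} A function $f$ is jump \Mnat-convex if and only if its parity lift is jump M-convex. The parity lift takes the value $f(x)$ at $(\pi(x(N)),x)\in\ZZ\times\ZZ^N$ and the value $+\infty$ elsewhere.

\noindent{\rm(2)} Jump \Mnat-convexity is preserved by translation, sign changes of variables, multiplication by a nonnegative scalar, addition of a separable convex function (in particular, restriction to a box), splitting, aggregation and convolution, as long as the result has nonempty domain and does not take the value $-\infty$.
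\end{theorem}

Convolution with a set of even vectors, which is also the tool of \cite{Liu26}, allows us to minimize over parity classes.

\begin{lemma}\label{LMparity}
Let $f$ be jump M-convex with finite domain, and let $I\subseteq N$. For $z$ with $z_i\in\{0,1\}$ for all $i\in I$, put
\[
f^I(z)=\min\{f(x)\mid \pi(x_i)=z_i\ (i\in I),\ x_i=z_i\ (i\notin I)\},
\]
and put $f^I(z)=+\infty$ for other $z$. Then $f^I$ is jump M-convex.
\end{lemma}
\begin{proof}
The indicator function of the even vectors supported on $I$ satisfies \eqref{exc} with $t=s$. We obtain $f^I$ by convolving $f$ with it and restricting to a box. The component sum keeps constant parity.
\end{proof}

\begin{example}\label{EXgraph}
In a graph with edge weights, let $f(x)$ be the least weight of a subgraph with degree sequence $x$. This function is jump M-convex \cite{Mur06}. If the graph is a cycle, the only even points of $\dom f$ are $0$ and $2\cdot\one{N}$. Thus odd components cannot be avoided when we interpolate between even points. Here two of them suffice, since we can grow a path along the cycle.
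\end{example}

\begin{example}\label{EXparity}
Let the ground set of a matroid be partitioned into pairs $P_i$ $(i\in N)$. A set $A\subseteq N$ is a \emph{matching} if $\bigcup_{i\in A}P_i$ is independent. Let
\[
J=\{(|X\cap P_i|)_{i\in N}\mid X\text{ is independent}\}\subseteq\{0,1,2\}^N.
\]
The indicator function of the independent sets is \Mnat-convex, so that of $J$ is jump \Mnat-convex by aggregation. The even points of $J$ are the vectors $2\cdot\one{A}$ for matchings $A$. For every $z\in J$, the set $A(z)=\{i\mid z_i=2\}$ is a matching.
\end{example}

\section{Decomposition into paths}
\label{SCpath}

\subsection{Theorems}

In the first theorem, $y-x$ looks like the degree sequence of a path from $a$ to $b$ with inner vertex set $I$. The theorem finds the order of the vertices.

\begin{theorem}\label{THpath}
Let $f$ be jump M-convex, and let $x,y\in\dom f$ satisfy $y-x=\one{a}+\one{b}+2\cdot\one{I}$, where $a\ne b$ and $a,b\notin I$. For $T\subseteq N$ put
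\[
h(T)=\min\{f(z)\mid z\in[x,y],\ \odd(z-x)=T\}.
\]
Assume that $h(\emptyset)$ is attained only at $x$ and that $h(\{a,b\})$ is attained only at $y$. Then $I$ has an ordering $i_1,i_2,\dots$ such that the points
\[
z^t=x+\one{a}+2(\one{i_1}+\dots+\one{i_{t-1}})+\one{i_t}\qquad(1\le t\le|I|)
\]
satisfy
\begin{equation}\label{pathineq}
f(z^t)+h(\{i_t,b\})\le f(x)+f(y).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{SCproofpath}.
\end{proof}

The inequality imitates the complementary encoding of Jerrum and Sinclair \cite{JS89}, except that the complement $x+y-z^t$ is replaced by the best point of its parity class. The recursion on one coordinate at a time was suggested by the transport argument used for counting common bases in \cite{OAI26}.

Call $d\in\ZZ^N$ a \emph{$k$-path} if $\|d\|\le2k$ and $|\odd(d)|\le2$. A $k$-path has at most $k+1$ nonzero components. Throughout, $k$ is a positive integer.

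\begin{theorem}\label{THlocal}
Let $f$ be jump \Mnat-convex, $x,y\in\dom f$, and $w\in\RR_+^N$. Suppose that $f(x+d)+w(\odd(d))\ge f(x)$ for every $k$-path $d$ with $x+d\in[x,y]$. Then
\[
f(y)+w(\odd(y-x))\ge f(x)-\frac{32}{k}\sum_{i\in N}w_i\Bigl\lfloor\frac{|y_i-x_i|}{2}\Bigr\rfloor .
\]
\end{theorem}
\begin{proof}
See Section~\ref{SCprooflocal}.
\end{proof}

\begin{theorem}\label{THdecomp}
Let $f$ be jump \Mnat-convex and $x,y\in\dom f$. There are numbers $\lambda_d\ge0$, indexed by the nonzero $k$-paths $d$ with $x+d\in[x,y]\cap\dom f$, such that
\begin{gather}
\sum_d\lambda_d\,d=y-x,\qquad
\sum_d\lambda_d\bigl(f(x+d)-f(x)\bigr)\le f(y)-f(x),\label{dec1}\\
\sum_d\lambda_d\,\pi(d_i)\le\pi(y_i-x_i)+\frac{32}{k}\Bigl\lfloor\frac{|y_i-x_i|}{2}\Bigr\rfloor\qquad(i\in N).\label{dec2}
\end{gather}
\end{theorem}
\begin{proof}
If the system is infeasible, Farkas' lemma gives multipliers $q\in\RR^N$, $\mu\ge0$ and $w\in\RR_+^N$ for its three groups of constraints. The function $\mu f+\langle q,\cdot\rangle$ on $\dom f$ then satisfies the hypothesis of Theorem~\ref{THlocal} with these $w$, and violates its conclusion. This function is jump \Mnat-convex, a contradiction.
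\end{proof}

\subsection{Proof of Theorem~\ref{THpath}}
\label{SCproofpath}

We may assume $x=0$ and $\dom f\subseteq[0,y]$. We may also assume that $f$ is injective on $\dom f$. Indeed, a small generic linear perturbation achieves this and preserves the hypothesis. Since there are finitely many orderings, \eqref{pathineq} passes to the limit. We abbreviate $h(\{a,i\})$ to $h(ai)$, and similarly for other sets.

\begin{lemma}\label{LMfour}
For $i\in I$ and $j\in I\setminus\{i\}$ we have
\begin{gather}
f(0)+f(y)\ge h(ai)+h(bi),\label{four1}\\
\min\{f(y)+h(ij),\ f(0)+h(abij)\}\ge\min\{h(ai)+h(bj),\ h(aj)+h(bi)\}.\label{four2}
\end{gather}
\end{lemma}
\begin{proof}
Let $g=f^{N\setminus\{i\}}$ be as in Lemma~\ref{LMparity}. Write its arguments as $(T,r)$, where $T\subseteq N\setminus\{i\}$ and $r\in\{0,1,2\}$ is the $i$th component. Then $g(T,1)=h(T\cup\{i\})$, and $g(T,r)\ge h(T)$ for $r=0,2$. The hypothesis of the theorem gives
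\begin{equation}\label{strict}
g(\emptyset,2)>g(\emptyset,0)=f(0),\qquad g(ab,0)>g(ab,2)=f(y).
\end{equation}
We apply \eqref{exc} to $g$ three times, always taking $s$ in coordinate $i$.

For the points $(\emptyset,0)$ and $(ab,2)$, the choice $t=s$ is excluded by \eqref{strict}. Either remaining choice gives \eqref{four1}.

Put $P=f(y)+h(ij)$ and $Q=f(0)+h(abij)$. We may assume that $\min\{P,Q\}$ is finite. If $P\le Q$, the points $(ab,2)$ and $(j,1)$ give
\[
P\ge\min\{g(a,1)+g(bj,2),\ g(b,1)+g(aj,2),\ g(abj,1)+g(\emptyset,2)\}.
\]
By \eqref{strict}, the last sum is infinite or greater than $Q$. It can therefore be discarded, and \eqref{four2} follows. If $Q<P$, the points $(\emptyset,0)$ and $(abj,1)$ give
\[
Q\ge\min\{g(a,1)+g(bj,0),\ g(b,1)+g(aj,0),\ g(j,1)+g(ab,0)\}.
\]
The last sum is at least $P$, and \eqref{four2} follows again.
\end{proof}

We now use induction on $|I|$, the case $I=\emptyset$ being trivial. By \eqref{four1}, the numbers $h(ai)$ and $h(bi)$ are finite. Choose $i\in I$ minimizing $h(ai)-h(bi)$. For every $j\in I\setminus\{i\}$, \eqref{four2} then yields
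\begin{equation}\label{greedy}
h(ai)+h(bj)\le f(y)+h(ij),\qquad h(ai)+h(bj)\le f(0)+h(abij).
\end{equation}
Let $z$ attain $h(ai)$. There is a partition $I\setminus\{i\}=I_1\cup I_2$ with
\[
z=\one{a}+\one{i}+2\cdot\one{I_1},\qquad y-z=\one{i}+\one{b}+2\cdot\one{I_2}.
\]
Each of $0,z,y$ is the only minimizer of $f$ in its parity class. Hence the induction hypothesis applies to $(0,z)$ with ends $(a,i)$, and to $(z,y)$ with ends $(i,b)$. Order $I$ by listing $I_1$, then $i$, then $I_2$, using the two orderings so obtained.

The point belonging to $i$ is $z$, and it satisfies \eqref{pathineq} by \eqref{four1}. For the point $z'$ belonging to $j\in I_1$, induction gives
\[
f(z')+h(ij)\le f(0)+h(ai),
\]
because a minimum over $[0,z]$ is at least the corresponding minimum over $[0,y]$. For the point $z'$ belonging to $j\in I_2$, induction gives
\[
f(z')+h(abij)\le h(ai)+f(y),
\]
because $\odd(v-z)=\{j,b\}$ means $\odd(v)=\{a,b,i,j\}$. In both cases, adding the appropriate inequality of \eqref{greedy} gives $f(z')+h(bj)\le f(0)+f(y)$. \qed

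\subsection{Proof of Theorem~\ref{THlocal}}
\label{SCprooflocal}

By Theorem~\ref{THknown} we may assume $x=0$, $f(0)=0$, $y\ge0$ and $\dom f\subseteq[0,y]$. Split the $i$th variable into $\lfloor y_i/2\rfloor$ variables with range $\{0,1,2\}$ and $\pi(y_i)$ variables with range $\{0,1\}$, all of weight $w_i$. The hypothesis is preserved, since summing variables does not increase the number or the weight of the odd components. Next pass to the parity lift, give the new variable weight $0$, and restrict to the box between the lifts of $0$ and $y$. The hypothesis is preserved again, and the conclusion is unchanged.

Thus we may assume that $f$ is jump M-convex, $y\in\{0,1,2\}^N$, and $\|d\|$ is even for all $d\in\dom f$. Put
\[
F(d)=f(d)+w(\odd(d)),\qquad W(d)=\sum_{i\in N}w_i\max\{d_i-1,0\}.
\]
We must prove $F(y)\ge-(32/k)W(y)$.

\begin{lemma}\label{LMdouble}
Let $s$ be a positive integer. If $F(d)\ge0$ for all $s$-paths $d$, then
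\[
F(u)\ge-\frac{4W(u)\,\|u\|}{s(s+1)}\qquad(u\in\dom f).
\]
\end{lemma}
\begin{proof}
Suppose that $u$ violates the inequality, and put $\tau=4W(u)/(s(s+1))$. Let
\[
g(d)=f(d)+\tau d(N)+\langle q,d\rangle,\qquad G(d)=g(d)+w(\odd(d)),
\]
where $q>0$ is small and generic, so that $g$ is injective on its domain and $G(u)<0$. We have $G(d)\ge\tau\|d\|$ for all $s$-paths. Choose a componentwise minimal $e\le u$ with $G(e)<0$, and restrict $g$ to $[0,e]$. Then $G(d)\ge0$ for all $d\ne e$.

Suppose that $T=\odd(e)$ has at least four elements. Apply \eqref{exc} to $g^N$ at $0$ and $\one{T}$. This gives points $d^1,d^2$ with $g(d^1)+g(d^2)\le g(0)+g(e)=g(e)$, whose sets of odd components partition $T$ into two nonempty parts. Then $G(e)\ge G(d^1)+G(d^2)\ge0$, a contradiction. Hence $|\odd(e)|\le2$. Since $e$ is not an $s$-path, $\|e\|\ge2s+2$.

Suppose first that $\odd(e)=\{a,b\}$. The points $0$ and $e$ are the only minimizers of $g$ in their parity classes, so Theorem~\ref{THpath} applies, with $|I|\ge s$. For $t=1,\dots,s$ it gives points $z^t,v^t$ with
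\[
\|z^t\|=2t,\quad \odd(z^t)=\{a,i_t\},\quad \odd(v^t)=\{i_t,b\},\quad g(z^t)+g(v^t)\le g(e).
\]
Therefore
\[
2t\tau\le G(z^t)+G(v^t)\le G(e)+2w_{i_t}<2w_{i_t}.
\]

Suppose next that $e$ is even. Choose $a$ of least weight in the support of $e$, and split the $a$th variable into two variables with range $\{0,1\}$. Theorem~\ref{THpath} applies with these two variables as the ends. Indeed, $0$ is the only minimizer among even points with $a$th component $0$, and $e$ is the only one among those with $a$th component $2$. Again $|I|\ge s$. Undoing the splitting, we get $z^t,v^t$ as above with $b=a$, and so
\[
2t\tau\le G(z^t)+G(v^t)\le G(e)+2w_{i_t}+2w_a<4w_{i_t}.
\]

In both cases the $i_t$ are distinct and $u_{i_t}=2$. Summing over $t$ gives $\tau s(s+1)<4W(u)$, contrary to the definition of $\tau$.
\end{proof}

Let $s_j=2^jk$, $\rho_0=0$ and $\rho_{j+1}=\rho_j+16/s_j$. Suppose that $F+\rho_jW\ge0$ on all $s_j$-paths, as is the case for $j=0$. Since $W$ is separable convex, Lemma~\ref{LMdouble} applies to $f+\rho_jW$. It gives $F(u)+\rho_{j+1}W(u)\ge0$ whenever $\|u\|\le4s_j$, and in particular for all $s_{j+1}$-paths. By induction this eventually covers $u=y$. As $\rho_j\le32/k$ for all $j$, the theorem follows. \qed

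\section{Approximate convexity}
\label{SCconvex}

\subsection{Theorems}

The first theorem extends the swap rounding of \cite{CVZ11}. We state it on $\{0,1,2\}^N$, to which any bounded domain can be reduced by splitting.

\begin{theorem}\label{THround}
Let $f$ be jump \Mnat-convex with $\dom f\subseteq\{0,1,2\}^N$, and let $p=\sum_j\alpha_jx^j$ be a convex combination of points of $\dom f$. For every $k$ there is a random point $z\in\dom f$, lying in the smallest box containing the $x^j$, with the following properties.

\noindent{\rm(1)} $\EE z=p$ and $\EE f(z)\le\sum_j\alpha_jf(x^j)$.

\noindent{\rm(2)} $\EE\,\pi(z_i)\le\sum_j\alpha_j\pi(x^j_i)+64/k$ for every $i\in N$.

\noindent{\rm(3)} For all $c\in[-1,1]^N$ and $|t|\le1/(16k)$,
\[
\EE\exp\bigl(t\langle c,z-p\rangle\bigr)\le\exp\Bigl(8kt^2\sum_{i\in N}c_i^2\,p_i(2-p_i)\Bigr).
\]
\end{theorem}
\begin{proof}
See Section~\ref{SCproofround}.
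\end{proof}

For even $x^j$ and $n=|N|$, this gives $O(n/k)$ odd components and errors $O(\sqrt{kn})$ in linear forms. The two bounds balance at $n^{2/3}$. Our main theorem reduces the first to nearly $\log n$ and the second to a constant, simultaneously.

\begin{theorem}\label{THmain}
For every $m$ there is a constant $K_m$ with the following property. Let $f$ be jump \Mnat-convex, and let $p=\sum_j\alpha_jx^j$ be a convex combination of even points of $\dom f$. Suppose that the smallest box containing them has diameter at most $R$, where $R\ge16$. Let $C\in[-1,1]^{m\times N}$. Then this box contains an integer point $z$ with
\[
f(z)\le\sum_j\alpha_jf(x^j),\qquad
\|C(z-p)\|_\infty\le K_m,\qquad
|\odd(z)|\le K_m\ln R\,\ln\ln R.
\]
\end{theorem}
\begin{proof}
See Section~\ref{SCproofmain}.
\end{proof}

\begin{remark}
The modulus two is essential. The degree sequences of subgraphs of a cubic expander on $n$ vertices include $0$ and $3\cdot\one{N}$. In a subgraph, no vertex of degree $0$ is a neighbor of a vertex of degree $3$. By expansion, a subgraph with about half of the edges therefore has $\Omega(n)$ degrees that are not divisible by three.
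\end{remark}

\begin{remark}
Theorem~\ref{THmain} is an existence theorem, and its constant grows rapidly with $m$. We do not know whether the factor $\ln R\ln\ln R$ can be removed. For matchings in graphs, a bound depending only on $m$ follows by cutting alternating paths with the Stromquist--Woodall theorem \cite{SW85}; cf.\ \cite{GRSZ14}.
\end{remark}

\subsection{Proof of Theorem~\ref{THround}}
\label{SCproofround}

We may assume that all $\alpha_j$ are positive, and we merge the points one at a time. Let $x$ be the result of the previous merges, with total weight $\alpha$. Let $y=x^j$ be the next point, with weight $\beta=\alpha_j$. While $x\ne y$, take the coefficients $\lambda_d$ of Theorem~\ref{THdecomp} for $(x,y)$ and the coefficients $\lambda'_d$ for $(y,x)$. Make one of the moves
\[
x\leftarrow x+d\quad\text{(rate $\beta\lambda_d$)},\qquad
y\leftarrow y+d\quad\text{(rate $\alpha\lambda'_d$)},
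\]
chosen with probability proportional to its rate. Each move shrinks $[x,y]$, so eventually $x=y$ and the two points are merged. Let $z$ be the last remaining point.

Let $v$ be the weighted mean of all current points. By \eqref{dec1}, $v$ is a martingale and the weighted mean of the values of $f$ is a supermartingale. This proves (1).

For (2), consider the weighted mean of the parities of the $i$th components. If $|x_i-y_i|\le1$, then $\pi$ is affine between $x_i$ and $y_i$, so the expected change is zero. Suppose $|x_i-y_i|=2$. By \eqref{dec1}, the moves changing coordinate $i$ have total rate at least $\alpha+\beta$. By \eqref{dec2}, the expected increase conditional on such a move is at most
\[
\frac{2\alpha\beta\cdot32/k}{\alpha+\beta}\le\frac{64\beta}{k}.
\]
After such a move, $|x_i-y_i|\le1$ for the rest of the merge. Summing over the merges proves (2).

For (3), put
\[
\Phi(v)=\exp\Bigl(t\langle c,v\rangle+8kt^2\sum_ic_i^2v_i(2-v_i)\Bigr).
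\]
The change $\Delta$ of $v$ in one move has norm at most $2k$ and at most $2k$ nonzero components. We have $\Phi(v+\Delta)=\Phi(v)e^{X-Y}$, where
\[
X=\sum_itc_i\bigl(1+16ktc_i(1-v_i)\bigr)\Delta_i,\qquad Y=8kt^2\sum_ic_i^2\Delta_i^2 .
\]
The factor in parentheses lies in $[0,2]$. Hence $|X|\le1/4$, and $X^2\le Y$ by the Cauchy--Schwarz inequality. It follows that $e^{X-Y}\le e^{X-X^2}\le1+X$. Since $X$ has conditional mean zero, $\EE\Phi(z)\le\Phi(p)$, which implies (3). \qed

\subsection{Proof of Theorem~\ref{THmain}}
\label{SCproofmain}

We attach Lagrange multipliers to the linear forms and to the number of odd components. An exact minimizer of the Lagrangian may jump far when the multipliers change slightly. We shall construct approximate minimizers that make only bounded jumps, and then apply Brouwer's theorem.

Restrict $f$ to the box and translate its lower corner, which is even, to the origin. Split each variable into variables with range $\{0,1,2\}$, copying the columns of $C$ and lifting each $x^j$ to an even point. Thus we may assume that $S=\dom f\subseteq\{0,1,2\}^N$ has diameter at most $R$.

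Put $\bar f=\sum_j\alpha_jf(x^j)$, $B=\max_Sf-\min_Sf+1$, and $\Theta=[-B,B]^m\times[0,B]$. Fix a small $\kappa>0$, to be specified at the end. For $\theta=(\xi,\omega)\in\Theta$ and $z\in S$, define
\[
L_\theta(z)=f(z)+\langle\xi,C(z-p)\rangle+\omega|\odd(z)|,\qquad
\gamma_\theta(z)=\frac{L_\theta(z)-\min_SL_\theta}{\omega+\kappa}.
\]
The normalized gap $\gamma_\theta(z)$ is nonnegative and continuous in $\theta$. Averaging over the $x^j$ gives
\begin{equation}\label{weakdual}
\min_SL_\theta\le\bar f .
\end{equation}

Let $x,y\in S$ and $t\in[0,1]$, and let $U\subseteq S$ be a set of \emph{reference points}. A \emph{step from $x$ toward $y$ with error $E$} is a choice of $z\in S\cap[x,y]$ such that
\begin{equation}\label{step}
\|z-u\|\le(1-t)\|x-u\|+t\|y-u\|+E\qquad(u\in U).
\end{equation}

\begin{lemma}\label{LMstep}
Suppose that $\|x-y\|\le D$, $0<\varepsilon\le1$, and $|U|\exp(-\varepsilon^2D/(32k))\le\delta<1$. For all $t\in[0,1]$ and $\theta\in\Theta$ there is a step $z$ with error $\varepsilon D$ such that
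\[
\gamma_\theta(z)\le\frac{\max\{\gamma_\theta(x),\gamma_\theta(y)\}+64D/k}{1-\delta}.
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{THround} to $(1-t)x+ty$. At most $D$ coordinates vary, so by (1) and (2) the expectation of $\gamma_\theta(z)$ is at most the numerator above.

Fix $u\in U$, and replace each term $|z_i-u_i|$ of $\|z-u\|$ by its chord between $x_i$ and $y_i$. This gives an affine majorant of $\|z-u\|$ on $[x,y]$ that is exact at $x$ and $y$. Its coefficients lie in $[-1,1]$, and at most $D$ of them are nonzero. By (3) with parameter $\varepsilon/(16k)$ and Markov's inequality, it exceeds its mean by more than $\varepsilon D$ with probability at most $\exp(-\varepsilon^2D/(32k))$. Thus \eqref{step} holds with probability at least $1-\delta$. Since $\gamma_\theta\ge0$, some outcome in this event satisfies the stated bound.
\end{proof}

A map from a topological space to $S$ has \emph{mesh at most $D$} if every point has a neighborhood on which any two values are at distance at most $D$. On a compact polyhedron, the same then holds on each simplex of any sufficiently fine triangulation.

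The next lemma reduces the mesh using boundedly many generations of steps. Here the result of a step belongs to the generation after the later of $x$ and $y$. The lemma requests finitely many steps, and any point satisfying \eqref{step} may be supplied for each. Its proof contracts boundaries along approximate geodesics, a device familiar from combings of groups \cite{Eps92}.

\begin{lemma}\label{LMrefine}
For every integer $r\ge0$ and every $0<\eta\le1$ there are $G=G(r,\eta)$ and $\varepsilon=\varepsilon(r,\eta)\in(0,1]$ with the following property. Let $\mathcal K$ be a finite simplicial complex of dimension at most $r$, with vertices labelled by points of $S$. Suppose that the labels of each simplex span a box of diameter at most $D$, and let $U\subseteq S$. Suppose also that steps with error $\varepsilon D$ and up to $|U|+r+1$ reference points are available between points at distance at most $D$.

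Then there is a map $\zeta:|\mathcal K|\to S$ of mesh at most $\eta D$ such that, for every simplex $\sigma$ and every $v\in\sigma$:

\noindent{\rm(a)} $\zeta(v)$ arises from the labels of $\sigma$ in at most $G$ generations of steps, and hence lies in the box that they span;

\noindent{\rm(b)} $\|\zeta(v)-u\|\le\max_x\|x-u\|+\eta D$ for all $u\in U$, where $x$ ranges over the labels of $\sigma$.
\end{lemma}
\begin{proof}
For $r=0$, use the labels themselves. For $r\ge1$ put
\[
H=\lceil4r/\eta\rceil,\qquad \eta'=H^{-2},\qquad \rho=D/H,\qquad E=\eta'D,
\]
so that $2E\le\rho$. Let $\varepsilon=\min\{\eta',\varepsilon(r-1,\eta')\}$. Define $\zeta$ on the $(r-1)$-skeleton by induction, with $\eta'$ in place of $\eta$.

Fix an $r$-simplex $\sigma$ and one of its labels $y$. Starting with $\zeta_0=\zeta|_{\partial\sigma}$, we construct maps $\zeta_1,\dots,\zeta_H$ on $\partial\sigma$, each of mesh at most $E$. Given $\zeta_i$, triangulate $\partial\sigma$ so that the values of $\zeta_i$ on each simplex are within $E$ of one another. Label each vertex $v$ by a step from $x=\zeta_i(v)$ toward $y$, with reference set $U\cup\{x,y\}$ and
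\[
t=\min\{1,\ 2\rho/\|x-y\|\}\qquad(t=1\text{ if }x=y).
\]
Let $\zeta_{i+1}$ be the map given by the induction hypothesis for this labelled complex, with $\eta'$ and $U\cup\{y\}$. All points so produced stay in the box spanned by the labels of $\sigma$, so the required steps are available.

We need three estimates. First, for $v$ in a simplex of the new triangulation, each of the at most $r$ labels of that simplex is within $2\rho+2E\le3\rho$ of $\zeta_i(v)$. By (a),
\begin{equation}\label{layers}
\|\zeta_{i+1}(v)-\zeta_i(v)\|\le3r\rho .
\end{equation}
Second, the radii $R_i=\max_v\|\zeta_i(v)-y\|$ satisfy $R_0\le D$ and, by \eqref{step} and (b),
\[
R_{i+1}\le\max\{0,R_i-2\rho\}+2E\le\max\{\rho,R_i-\rho\}.
\]
Hence $R_H\le\rho$, and \eqref{layers} also holds for the constant map $\zeta_{H+1}=y$. Third, for $u\in U$, the bound on the distance to $u$ grows by at most $2E$ in each round. Its total excess over the maximum in (b) is at most $(2H+1)E\le3\rho\le\eta D$.

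Let $o$ be the barycenter of $\sigma$. For $v\in\partial\sigma$ and $0\le s\le1$ define
\[
\zeta\bigl((1-s)v+so\bigr)=\zeta_i(v),\qquad i=\min\{\lfloor(H+2)s\rfloor,\ H+1\}.
\]
This map is constant near $o$. Near the skeleton it takes only values taken at nearby points of the skeleton. Near any other point it involves at most two consecutive layers. Its mesh is therefore at most $3r\rho+E\le\eta D$. The third estimate gives (b), and (a) holds with $G=(H+1)(G(r-1,\eta')+1)$.
\end{proof}

\begin{lemma}\label{LMselect}
There is a map $\zeta:\Theta\to S$ of mesh at most $D_0$ such that $\gamma_\theta(\zeta(\theta))\le\Lambda$ for all $\theta\in\Theta$. Here $D_0$ depends only on $m$, and $\Lambda=O_m(\ln R\ln\ln R)$ depends only on $m$ and $R$.
\end{lemma}
\begin{proof}
Let $r=m+1$, and take $G,\varepsilon$ from Lemma~\ref{LMrefine} for $\eta=1/(2r)$. Choose $T$ with $(r+1)j^{-\varepsilon^2T/32}\le j^{-2}$ for all $j\ge2$. Choose $j_0\ge2$ with $2^j\ge T\ln j$ for all $j\ge j_0$. These constants depend only on $m$.

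Initially let $\zeta(\theta)$ be a minimizer of $L_\theta$. Its gap is zero, and its mesh is at most $2^{j_1}$ for $j_1=\lceil\log_2R\rceil$. Suppose now that $\zeta$ has mesh at most $2^j$, where $j>j_0$, and that $\gamma_\theta(\zeta(\theta))\le\Gamma$ for all $\theta$. Triangulate $\Theta$ so finely that, on each simplex, the values of $\zeta$ are within $2^j$ of one another and every function $\theta\mapsto\gamma_\theta(z)$, $z\in S$, varies by at most $1$. Label the vertices by $\zeta$. The labels of a simplex span a box of diameter at most $D=r2^j$. Lemma~\ref{LMrefine} with $U=\emptyset$ produces a map of mesh at most $2^{j-1}$.

We supply its steps from Lemma~\ref{LMstep}, with
\[
k=\lfloor2^j/(T\ln j)\rfloor,\qquad\delta=j^{-2}.
\]
The choice of $T$ permits $r+1$ reference points, and $64D/k\le128rT\ln j$. To specify the parameter $\theta$ in Lemma~\ref{LMstep}, give each original label its vertex as a base point. A step from $x$ uses the base point of $x$, and its result inherits that base point.

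For a simplex $\sigma$ put $\gamma_\sigma(z)=\max_{\theta\in\sigma}\gamma_\theta(z)$. The labels of $\sigma$ satisfy $\gamma_\sigma\le\Gamma+1$. All their descendants have base points in $\sigma$. Hence each generation replaces a bound $\Gamma'$ on $\gamma_\sigma$ by at most
\[
\frac{\Gamma'+128rT\ln j}{1-j^{-2}}+1 .
\]
Repeat this for $j=j_1,j_1-1,\dots,j_0+1$. Since $\prod_{j\ge2}(1-j^{-2})=1/2$, the final map has mesh at most $D_0=2^{j_0}$ and gap at most
\[
\Lambda=2^G\sum_{j=2}^{j_1}\bigl(1+G(1+128rT\ln j)\bigr)=O_m(\ln R\ln\ln R).\qedhere
\]
\end{proof}

We can now finish the proof. Put $\Lambda'=\Lambda+1$, which does not depend on $\kappa$. Choose $\kappa$ so small that $\Lambda'\kappa\le1$ and $f$ takes no value in $(\bar f,\bar f+\Lambda'\kappa]$.

Take $\zeta$ from Lemma~\ref{LMselect}, and triangulate $\Theta$ finely once more, as in that proof. The barycentric coordinates of $\theta$ define a probability distribution on the values of $\zeta$ at the vertices of its simplex. This distribution depends continuously on $\theta$. Its support has diameter at most $D_0$ and consists of points with $\gamma_\theta\le\Lambda'$. Write $\EE_\theta$ for its expectation, and put
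\[
V(\theta)=\EE_\theta\bigl(C(z-p),\ |\odd(z)|-\Lambda'\bigr)\in\RR^{m+1}.
\]
By \eqref{weakdual} and the bound on the gap,
\[
\EE_\theta f(z)+\langle\theta,V(\theta)\rangle\le\bar f+\Lambda'\kappa\qquad(\theta\in\Theta).
\]
By Brouwer's theorem, some $\theta$ equals the Euclidean projection of $\theta+V(\theta)$ onto $\Theta$. This $\theta$ maximizes $\langle\,\cdot\,,V(\theta)\rangle$ over $\Theta$. Therefore
\[
\EE_\theta f(z)+B\Bigl(\|\EE_\theta C(z-p)\|+\max\{0,\ \EE_\theta|\odd(z)|-\Lambda'\}\Bigr)\le\bar f+\Lambda'\kappa .
\]
By the choice of $B$, the expression in large parentheses is at most $1$. Take $z$ in the support with the least value of $f$. Then $f(z)\le\bar f$ by the choice of $\kappa$. Since the support has diameter at most $D_0$, we also have
\[
\|C(z-p)\|_\infty\le D_0+1,\qquad|\odd(z)|\le\Lambda'+D_0+1 .
\]
This proves Theorem~\ref{THmain}. \qed

\section{Applications}
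\label{SCappl}

\subsection{Sum of two functions}

On the unit cube we have $(f_1\Box f_2)(2x)=f_1(x)+f_2(x)$. This identity transfers our results from scaling to addition.

\begin{theorem}\label{THsum}
Let $f_1,f_2$ be jump \Mnat-convex, and put $\varphi=f_1+f_2$.

\noindent{\rm(1)} Let $p=\sum_j\alpha_jx^j$ be a convex combination of points of $\dom\varphi$ lying in a box of diameter at most $R$, where $R\ge16$. Let $C\in[-1,1]^{m\times N}$. There are $z^1,z^2\in\ZZ^N$ with
\[
f_1(z^1)+f_2(z^2)\le\sum_j\alpha_j\varphi(x^j)
\]
such that $\|z^1-z^2\|$ and $\|C(z^1-p)\|_\infty$ are $O_m(\ln R\ln\ln R)$.

\noindent{\rm(2)} Let $x,y\in\dom\varphi$. Suppose that $f_2$ is finite on $[x,y]$ and changes there by at most $w_i$ under a unit change of the $i$th variable. If $\varphi(x)\le\varphi(z)$ for all $z\in[x,y]$ with $\|z-x\|\le k+1$, then
\[
\varphi(x)\le\varphi(y)+\frac{32}{k}\sum_{i\in N}w_i|y_i-x_i| .
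\]
\end{theorem}
\begin{proof}
Restrict both functions to the relevant box, and split the variables into $\{0,1\}$-variables after a translation. In (2), first change signs so that $x=0\le y$. Let $f=f_1\Box f_2$. For $z\in\dom f$, write $z=z^1+z^2$ with $f(z)=f_1(z^1)+f_2(z^2)$. Then $z^1$ and $z^2$ differ exactly on $\odd(z)$.

For (1), apply Theorem~\ref{THmain} to $f$ and the points $2x^j$. For (2), let $z\in\dom f$ be a $k$-path. Then $\|z^1\|\le k+1$, and so
\[
f(z)+w(\odd(z))\ge\varphi(z^1)\ge\varphi(0)=f(0).
\]
Now apply Theorem~\ref{THlocal} to $0$ and $2y$.
\end{proof}

\subsection{Matroid parity}

We return to Example~\ref{EXparity}, with $n=|N|$ pairs.

\begin{theorem}\label{THdense}
Let $n\ge16$ and $C\in[-1,1]^{m\times N}$. For every $p$ in the convex hull of the characteristic vectors of matchings, some matching $A$ satisfies
\[
\|C(\one{A}-p)\|_\infty=O_m(\ln n\ln\ln n).
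\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{THmain} to the indicator function of $J$ and the point $2p$. Take $A=A(z)$, and note that $\|2\cdot\one{A}-z\|=|\odd(z)|$.
\end{proof}

For algorithms we use Theorem~\ref{THdecomp} in the following form.

\begin{lemma}\label{LMswap}
For matchings $A,B$ and every $k$, there are matchings $A_\nu$ and numbers $\lambda_\nu\ge0$ such that $\emptyset\ne A_\nu\triangle A\subseteq A\triangle B$, $|A_\nu\triangle A|\le k+1$, and
\[
\Bigl|\sum_{\nu:\ i\in A_\nu\triangle A}\lambda_\nu-1\Bigr|\le\frac{16}{k}\qquad(i\in A\triangle B).
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{THdecomp} to $x=2\cdot\one{A}$ and $y=2\cdot\one{B}$, and take those matchings $A(x+d)$ that differ from $A$. For $i\in A\triangle B$ and $r=1,2$, let $s_r$ be the sum of the $\lambda_d$ with $|d_i|=r$. Then $s_1+2s_2=2$ and $s_1\le32/k$. The sum in question lies between $s_2$ and $s_1+s_2$.
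\end{proof}

The next theorem handles arbitrarily many constraints with small coefficients. It combines Lemma~\ref{LMswap} with the exponential potential used for mixed packing and covering \cite{You01}. The matroid is given by an independence oracle, and all numerical data are rational.

\begin{theorem}\label{THmany}
Let $0<\varepsilon<1$ and $\delta=10^{-5}\varepsilon^3/\ln(2m)$. For $j=1,\dots,m$, let $a_j\in[0,\delta]^N$ and $0\le l_j\le u_j\le1$. Suppose that some matching $B$ satisfies $l_j\le a_j(B)\le u_j$ for all $j$. Then a matching $A$ with
\[
l_j-\varepsilon\le a_j(A)\le u_j+\varepsilon\qquad(j=1,\dots,m)
\]
can be found deterministically in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length.
\end{theorem}
\begin{proof}
Let $v$ range over the $2m$ violations $a_j(A)-u_j$ and $l_j-a_j(A)$. Put
\[
t=2\ln(2m)/\varepsilon,\qquad k=\lceil512/\varepsilon\rceil,\qquad\Psi(A)=\sum_ve^{tv(A)} .
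\]
Start with $A=\emptyset$. While some violation exceeds $\varepsilon$, replace $A$ by a matching minimizing $\Psi$ among those that differ from $A$ in at most $k+1$ pairs.

Throughout, $\Psi(A)\le2me^t$. Hence $a_j(A)\le3$ and $a_j(A\triangle B)\le4$. Consider one iteration, take $A_\nu,\lambda_\nu$ from Lemma~\ref{LMswap}, and put $\Delta_\nu=v(A_\nu)-v(A)$. Then $|\Delta_\nu|\le(k+1)\delta\le1/t$. Since $v(B)\le0$,
\[
\sum_\nu\lambda_\nu\Delta_\nu\le-v(A)+\frac{64}{k},\qquad
\sum_\nu\lambda_\nu\Delta_\nu^2\le8(k+1)\delta .
\]
Both $64/k$ and $8t(k+1)\delta$ are at most $\varepsilon/8$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
\[
\sum_\nu\lambda_\nu\bigl(\Psi(A_\nu)-\Psi(A)\bigr)\le t\sum_ve^{tv(A)}\Bigl(\frac{\varepsilon}{4}-v(A)\Bigr).
\]
The distribution $e^{tv(A)}/\Psi(A)$ has entropy at most $\ln(2m)$. The mean of $v(A)$ under it is therefore at least $(\ln\Psi(A)-\ln(2m))/t\ge\varepsilon/2$. So the right-hand side is at most $-t\varepsilon\Psi(A)/4\le-\Psi(A)/3$.

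As $\sum_\nu\lambda_\nu\le2n$, each iteration multiplies $\Psi$ by at most $1-1/(6n)$. The algorithm stops at the latest when $\Psi\le1$, hence after $O(n\ln(2m)/\varepsilon)$ iterations. Evaluating $\Psi$ with relative error $1/(100n)$ changes only the constant in this bound.
\end{proof}

\subsection{Budgets}

Given weights $c\in\RR_+^N$, lengths $a_1,\dots,a_m\in\RR_+^N$ and budgets $b_1,\dots,b_m\ge0$, we seek a matching $A$ that maximizes $c(A)$ subject to $a_j(A)\le b_j$ for all $j$. The passage from Theorem~\ref{THmany} to exact budgets uses enumeration and discarding, as in \cite{CVZ11,GRSZ14}.

\begin{theorem}\label{THptas}
For every fixed $m$, this problem has a deterministic polynomial-time approximation scheme in the independence oracle model. The returned matching respects all budgets.
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$ and let $B$ be optimal. If $|B|\le\lceil1/\varepsilon\rceil$, enumeration finds it. Otherwise guess the set $H$ of its $\lceil1/\varepsilon\rceil$ heaviest pairs. Contract $H$, and delete all other pairs heavier than the lightest pair of $H$. Every remaining pair has weight at most $\varepsilon c(B)$.

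Put $B'=B\setminus H$ and $b'_j=b_j-a_j(H)$. If $b'_j=0$, delete the pairs of positive $j$th length and drop that constraint. We may assume $c(B')>0$. Guess $V$ with $c(B')\le V\le(1+\varepsilon)c(B')$; polynomially many numbers of the form $c_i(1+\varepsilon)^s$ suffice.

Consider the rows $a_j/b'_j$ and $c/V$, and take $\delta$ from Theorem~\ref{THmany} for $m+1$ rows. At most $(m+1)/\delta$ pairs of $B'$ have an entry greater than $\delta$. Guess and contract these pairs, and delete all other pairs with such an entry. On $B'$, the length rows have values in $[0,1]$ and the weight row has a value in $[1-\varepsilon,1]$. Subtract the contribution of the pairs just contracted from these bounds, replace negative lower bounds by $0$, and apply Theorem~\ref{THmany}. After adding those pairs back, we have a set $A$, disjoint from $H$, such that $A\cup H$ is a matching and
\[
c(A)\ge(1-2\varepsilon)c(B'),\qquad a_j(A)\le(1+\varepsilon)b'_j\quad\text{for all }j.
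\]

For each $j$ in turn, discard pairs from $A$ in increasing order of the ratio of weight to $j$th length, until $a_j(A)\le b'_j$. The pairs discarded before the last one carry at most an $\varepsilon$-fraction of the $j$th length of $A$, and hence at most an $\varepsilon$-fraction of its weight. The last one weighs at most $\varepsilon c(B)$. In the end $A\cup H$ respects all budgets and has weight at least $(1-(2m+2)\varepsilon)c(B)$.

For fixed $m$ and $\varepsilon$ there are polynomially many guesses. We run each of them within the time bound of Theorem~\ref{THmany} and return the best feasible result.
\end{proof}

\end{document}
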